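# The Price of Shape: Minimax Regret of Adaptive Sensor Placement in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential placement of $U$ sensors in a $d$-dimensional region to detect the events of an unknown Poisson process. Each sensor sees a convex footprint which may be moved, resized and, within prescribed limits, rotated or stretched. For every such family of footprints we determine the minimax regret in $T$ rounds up to constant factors, and we show that Thompson sampling has Bayesian regret of at most this order under every prior. The answer depends only on how many essentially different shapes are available. In the plane it is $\sqrt{UT}$ for discs, $\sqrt{UT\log\log T}$ for axis-parallel rectangles, and $\sqrt{UT\log T}$ for rectangles of arbitrary orientation. The upper bounds assume no smoothness of the event rate, and the three lower bounds persist for arbitrarily smooth rates.

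## 1. Introduction

In this paper we ask how the cost of learning where to sense depends on the geometry of the sensors. Grant et al. (2019) introduced the following problem. Events arrive on an interval according to a Poisson process of unknown rate. In each round a decision-maker covers at most $U$ subintervals, pays in proportion to the length covered, and observes and is rewarded for the events falling there. They gave an $\tilde O(T^{2/3})$ Bayesian regret bound for a histogram version of Thompson sampling (TS). They left open both a lower bound and an analysis for continuous models such as Cox processes.

Many applications, in ecology and surveillance for instance, take place in two or three dimensions. A new issue arises there, because a sensor has a shape as well as a position and a size. A base station covers a disc, an image tile is an axis-parallel rectangle, and an aircraft sweeps a strip in a direction of its choosing. If all events were observed, this would not affect the order of the regret. Each of these families has finite VC dimension, so empirical maximisation has regret $O(\sqrt T)$.

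We show that shape does matter when only the sensed events are observed. Let $N(a)$ be the number of essentially different shapes among the footprints of volume greater than $a$. For a fixed number of sensors, the minimax regret is of the exact order
$$
\inf_{0<a\le1}\Big\{aT+\sqrt{T\log(1+N(a))}\Big\}.
$$
The many possible positions and sizes contribute no logarithmic factor, whereas the number of shapes does. Informally, ruling out a position frees the effort that was spent on it. Footprints of different shapes cross the same ground, so ruling out most of them frees almost nothing.

Section 2 discusses earlier work and Section 3 sets out the model and the algorithm. Section 4 contains the regret bounds, with the proofs of lemmas deferred to the appendices. Section 5 evaluates the bounds for particular sensors.

### 1.1 Principal Contributions

We provide: (i) a Bayesian regret bound for TS which holds in every dimension, for every footprint family and every prior on bounded rates; (ii) a matching lower bound for all policies, and hence a formula for the minimax regret; (iii) three distinct rates for discs, axis-parallel rectangles and general rectangles, sharp in both $U$ and $T$; (iv) a characterisation of the families with $O(\sqrt T)$ regret as those of bounded eccentricity. The original problem on an interval is the case of a single shape, and its rate is $\sqrt{UT}$.

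## 2. Related Work

The closest work is that of Grant et al. (2019), who compare their bound with the $\Omega(T^{2/3})$ bound of Kleinberg (2005) for Lipschitz bandits. One-dimensional models with imperfect detection are treated by Grant et al. (2020) and Grant and Szechtman (2021). Mutný and Krause (2021, 2022) study optimistic and posterior sampling methods for capturing events in general regions, with the rate modelled through a kernel.

Our problem is a semi-bandit with a continuum of base arms. For finitely many base arms, Wagenmaker et al. (2021) bound the regret by a Gaussian width of the action set times $\sqrt T$ and powers of $\log T$. Beygelzimer et al. (2011) obtain $O(\sqrt{T\log T})$ for contextual bandits with a VC class of policies. These results make the exponent $1/2$ plausible here, but they cannot distinguish the families above.

The number of essentially different geometric objects is known to govern non-adaptive detection (Arias-Castro et al., 2005; Walther, 2010). Adaptive sensing is known to remove the logarithm of the number of locations (Haupt et al., 2011; Castro, 2014). Our result identifies which part of that logarithm survives adaptivity. The hierarchy of discs, axis-parallel rectangles and general rectangles is familiar from the differentiation of integrals (de Guzmán, 1975), and Lemma 2 is a Carleson packing estimate of a kind common in harmonic analysis.

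The upper bound uses several existing devices. These are chaining, the confidence bound decomposition of Russo and Van Roy (2014), importance weighting for semi-bandits (Audibert et al., 2014), and a logarithmic estimator in the style of Catoni (2012). The confidence widths follow Audibert and Bubeck (2009), as used for TS by Bubeck and Liu (2013). We pass from Bayesian to minimax regret by duality, as do Bubeck et al. (2015).

## 3. Model and solution

We write $|\cdot|$ for volume, $\|\cdot\|$ for the operator norm and $\mathbb B$ for the unit ball of $\mathbb R^d$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$.

### 3.1 Reward and regret

Let $K\subset\mathbb R^d$ be any convex body. A *footprint family* is a nonempty collection of sets $x+MK$, with $M$ invertible, which is closed under translation and under multiplication by positive scalars. The permitted matrices $M$ are otherwise arbitrary. We may assume that $\mathbb B$ is the ellipsoid of largest volume in $K$, so that $\mathbb B\subseteq K\subseteq d\mathbb B$ (John, 1948).

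An action is a list of at most $U$ footprints in $[0,1]^d$ with disjoint interiors, each recorded by its pair $(x,M)$. We use the same letter $A$ for an action and for the union of its footprints.

In each round, events are drawn afresh from a Poisson process with an unknown measurable rate $\lambda:[0,1]^d\to[0,\lambda_{\max}]$. The decision-maker selects $A_t$ and sees the locations of the events in $A_t$. For a sensing cost $C\in(0,\lambda_{\max})$, the expected reward is
$$
r(A)=\int_A(\lambda(x)-C)\,dx .
$$
The regret is $\sum_{t\le T}\mathbb E[\sup_A r(A)-r(A_t)]$. Its average under a prior on $\lambda$ is $BReg(T)$. Its supremum over $\lambda$, minimised over policies, is the minimax regret $MReg(T)$. For $d=1$ this is the model of Grant et al. (2019).

### 3.2 Counting shapes

The *distortion* between $B=x+MK$ and $B'=x'+M'K$ is
$$
\rho(B,B')=\|M^{-1}M'\|\,\|M'^{-1}M\|.
$$
This is the aspect ratio of the largest ellipsoid in $B'$, in coordinates where that of $B$ is round. It ignores position and size.

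The *shape count* $N(a)$ is the largest number of footprints in $[0,1]^d$, each of volume greater than $a$, whose pairwise distortions all exceed $2$.

If $B_1,\dots,B_n$ have pairwise distortions exceeding $2$, and $\rho(B_i,B)\le R$ for one fixed $B$ and all $i$, then
$$
n\le(9R)^{d^2}. \tag{1}
$$
To see this, change coordinates so that $B=K$ and scale so that $\|M_i\|=1$, which gives $\|M_i^{-1}\|\le R$. If $\|M_i-M_j\|\le1/(4R)$ then $\rho(B_i,B_j)\le(5/4)^2<2$. The matrices are therefore $1/(4R)$-separated in a unit ball of dimension $d^2$, and (1) follows by comparing volumes.

A footprint in the cube of volume greater than $a$ has $\rho(B,K)\le\|M\|^d/|\det M|\lesssim1/a$. Hence $N(a)\lesssim a^{-d^2}$.

### 3.3 Thompson sampling

Let $A^*=A^*(\lambda)$ be a measurable choice of optimal action. If none exists, take the best member of a finite set of actions which approximates every action to within volume $\epsilon$ in symmetric difference. Our analysis never uses the optimality of $A^*$, so this adds only $\lambda_{\max}\epsilon T$ to the bound, with $\epsilon$ arbitrarily small.

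> **Algorithm 1: Thompson Sampling**
>
> **Input:** any prior on rates bounded by $\lambda_{\max}$.
>
> **Iterative Phase:** for $t\ge1$, draw $\lambda_t$ from the posterior, play $A_t=A^*(\lambda_t)$ and observe the events in $A_t$.

The prior may be a histogram prior or a Cox process with bounded intensity, for example. Unlike in the rebinning scheme of Grant et al. (2019), it stays fixed over time. The algorithm needs neither $T$ nor $N(\cdot)$.

## 4. Regret Bounds

We state the two bounds and their consequence before turning to the proofs. Let $V=\lambda_{\max}+\lambda_{\max}^2$.

**Theorem 1.** *There is a constant $c_d$, depending only on $d$, such that for every footprint family, every prior, all $U,T\ge1$ and all $a\in(0,1]$, Algorithm 1 satisfies*
$$
BReg(T)\le\lambda_{\max}UaT+c_d\sqrt{VUT\log(1+N(a))}.
$$
*The same bound holds for $MReg(T)$.*

**Theorem 2.** *There is a constant $c>0$, depending only on $d$, $C$ and $\lambda_{\max}$, with the following property. For every footprint family, all $U,T\ge1$ and all $a\in(0,1]$, there is a prior under which every policy has*
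$$
BReg(T)\ge c\min\Big\{aT,\ \sqrt{UT\log(1+N(a))}\Big\}.
$$

**Theorem 3.** *Both $MReg(T)$ and the supremum over priors of the Bayesian regret of TS lie within constant factors of*
$$
\Phi(T)=\inf_{0<a\le1}\Big\{aT+\sqrt{T\log(1+N(a))}\Big\}.
$$
*The constants depend on $d$, $C$, $\lambda_{\max}$ and $U$, but not on $T$ or on the footprint family.*

*Proof.* The upper bounds are Theorem 1. We have $0<\Phi(T)\le T$, since $N(a)\ge1$ for small $a$ and $N(1)=0$. At $a=\Phi(T)/(2T)$ both terms in the definition of $\Phi$ are at least $\Phi(T)/2$, so Theorem 2 gives the lower bounds. ∎

### 4.1 Proof of Theorem 1

Let $\mathcal H_t$ be the history before round $t$. We use a subscript $t$ for conditioning on it, and set $p_t(x)=P_t(x\in A^*)$. Given $\mathcal H_t$, the action $A_t$ has the law of $A^*$ and is independent of $\lambda$. The costs therefore cancel, and
$$
\mathbb E_t[r(A^*)-r(A_t)]=\mathbb E_t\int_{A^*}\lambda(x)\,dx-\int p_t(x)\,\mathbb E_t\lambda(x)\,dx. \tag{2}
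$$

Write $N=N(a)$, and call a footprint in the cube *large* if its volume exceeds $a$. The other footprints of $A^*$ contribute at most $\lambda_{\max}Ua$ to (2). This settles the case $N=0$, so assume $N\ge1$.

We first cut the large footprints into pieces. Let $M_1,\dots,M_N$ be the matrices of a collection attaining $N(a)$. A *cell* is a pair $(n,Q)$, where $Q$ is the image under $M_n$ of a dyadic cube. Dilations of sets associated with a cell are taken about the centre of $Q$.

Put $b=d^2+d+1$. Let $\eta_0$ be the largest power of two not exceeding $\min\{\eta_*,N^{-4}\}$, for a small constant $\eta_*(d)\le1/2$, and let $\eta_h=\eta_{h-1}^{\,b+2}$.

**Lemma 1.** *Every large footprint $B$ can be measurably assigned to a cell with $2Q\subseteq B\subseteq DQ$, where $D=17d^{3/2}$. The footprints of each cell have nested measurable partitions, indexed by $h\ge0$, into at most $\eta_h^{-b}$ classes. If $B_z$ is the intersection of the footprints in a class $z$ of level $h$, then $B\subseteq(1+\eta_h)B_z$ for every $B\in z$.*

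We call the classes *nodes*, and write $\mathcal Z_h$ for the nodes of level $h$ in all cells. Let $S_z=B_z$ at level $0$. At higher levels let $S_z=B_z\setminus B_{z'}$, where $z'$ is the parent of $z$. The sets $S_z$ with $B\in z$ partition $B$ up to a null set.

Let $E_z$ be the event that $A^*$ has a footprint in $z$. It has at most one in each cell, since they would share $2Q$. With $\psi_z=\int_{S_z}\lambda$, (2) gives
$$
BReg(T)\le\lambda_{\max}UaT+\sum_{h\ge0}\sum_{z\in\mathcal Z_h}\sum_{t\le T}\mathbb E\,\mathrm{Cov}_t(\mathbb I_{E_z},\psi_z). \tag{3}
$$

Define $q_t(z)=P_t(E_z)$ and the measure $m_t(G)=\int_G dx/p_t(x)$, which controls the variance of importance-weighted counts in $G$. Disjointness gives $\sum_{z\in\mathcal Z_h}q_t(z)\mathbb I_{B_z}\le p_t$ almost everywhere. Hence, for every measurable $G$ and with $0\cdot\infty=0$,
$$
\sum_{z\in\mathcal Z_h}q_t(z)\le U,\qquad\sum_{z\in\mathcal Z_h}q_t(z)\,m_t(B_z\cap G)\le|G|. \tag{4}
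$$

The next lemma is the reason that positions and sizes cost nothing. It concerns cells of all sizes at once.

**Lemma 2.** *Let $m$ be any measure and $\mu>0$. The cells $(n,Q)$ having a node with $\mu<m(B_z)\le4\mu$ satisfy $\sum|Q|\lesssim N$.*

Set $\theta_0=\theta_1=1$ and $\theta_h=\eta_{h-2}^{1/3}$ for $h\ge2$, and let
$$
\kappa_h=\theta_h/U,\qquad L_h=\log\big(N\eta_h^{-b}\theta_h^{-2}\big)\ge1 .
$$
The *type* $i_t(z)$ of a node $z\in\mathcal Z_h$ is the least $i\in\mathbb Z$ for which
$$
m_t(S_z)\le4^i\kappa_h\qquad\text{and}\qquad q_t(z)\ge|S_z|\,e^{-L_h}16^{-|i|}/\kappa_h. \tag{5}
$$
Terms with $|S_z|=0$ or $q_t(z)=0$ contribute nothing to (3), and we omit them from sums involving types. For the others the type is finite, because $|S_z|\le m_t(S_z)\le|S_z|/q_t(z)$.

The remaining two lemmas show that high types are rare, and that the types control the regret.

**Lemma 3.** *For all $t$, $h$ and $j\in\mathbb Z$,*
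$$
\sum_{z\in\mathcal Z_h}q_t(z)\,\mathbb I\{i_t(z)\ge j\}\lesssim U\min\{1,2^{-3j/2}\}.
$$

**Lemma 4.** *Let $f(t)=T^{1/4}t^{-3/4}$. For every $z\in\mathcal Z_h$,*
$$
\sum_{t\le T}\mathbb E\,\mathrm{Cov}_t(\mathbb I_{E_z},\psi_z)\lesssim\sqrt{V\kappa_hL_h}\,\Big(P(E_z)\sqrt T+\sum_{j\in\mathbb Z}2^j\sqrt{1+|j|}\sum_{t\le T}f(t)\,\mathbb E\big[q_t(z)\mathbb I\{i_t(z)\ge j\}\big]\Big).
$$

We have $\sum_{t\le T}f(t)\le4\sqrt T$, and $\sum_j2^j\sqrt{1+|j|}\min\{1,2^{-3j/2}\}$ is finite. By Lemmas 3 and 4, level $h$ therefore contributes $\lesssim\sqrt{VUT\theta_hL_h}$ to (3).

Now $L_h\lesssim(b+2)^h\log(1+N)$, while $\theta_h\le2^{-(b+2)^{h-2}/3}$ for $h\ge2$. Thus $\sum_h\sqrt{\theta_hL_h}\lesssim\sqrt{\log(1+N)}$, which proves the Bayesian bound. Appendix C deduces the bound on $MReg(T)$. ∎

### 4.2 Proof of Theorem 2

We may assume $N=N(a)\ge1$. The construction uses an integer $H_0\ge2$ and a small $\varepsilon>0$, both depending only on $d$, and a signal level $\delta$. They are chosen in that order at the end.

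**Candidates.** Take $N$ footprints attaining $N(a)$ and shrink each to volume $v=\varepsilon a/U$. Write the results, up to translation, as $M_nK$, and put $\beta=Uv=\varepsilon a$.

For each $n$, tile space by a lattice of translates of $M_n[-d,d]^d$. The tiles have volume $\asymp v$ and diameter $\lesssim(\varepsilon/U)^{1/d}$. In each tile contained in the cube, place a centred copy of $M_nK$. We call it a *candidate* of shape $n$. For small $\varepsilon$, each shape has $\asymp1/v$ candidates, and these have disjoint interiors.

**The prior.** Each candidate $B$ is *planted*, written $\sigma_B=1$, independently with probability $\pi$. We choose $\pi$ so that $U/4$ candidates are planted on average. Then $\pi\asymp\beta/N$, and $\pi\le1/2$ for small $\varepsilon$.

Fix a nonzero smooth $\varphi:\mathbb R^d\to[0,1]$ supported in $\mathbb B$, and let $\varphi_B$ be its affine copy in $B$. Choose $\Psi=\Psi(d)$ so that $\Psi\int\varphi_B\ge2v$. The rate is
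$$
\lambda=C-\delta+\Psi\delta\Big(1-\prod_B(1-\sigma_B\varphi_B)\Big). \tag{6}
$$
It takes values in $[C/2,\lambda_{\max}]$ when $\delta\le\delta_0=\min\{C/2,(\lambda_{\max}-C)/\Psi\}$.

A planted candidate has reward at least $\delta v$. Any candidate meets $\lesssim\varepsilon N/\beta$ others, so for small $\varepsilon$ one of these is planted with probability at most $1/4$. By Markov's inequality, $U$ or more other candidates are planted with probability at most $1/4$.

Consider the action which senses the isolated planted candidates if at most $U$ are planted, and nothing otherwise. Its expected reward is at least $\delta\beta/8$. Every action satisfies $r(A)\le\Psi\delta\sum_B\sigma_B|A\cap B|-\delta|A|$. Therefore
$$
BReg(T)\ge\delta\,\mathbb E[W/8-\Psi X],\qquad W=\sum_{t\le T}(\beta+|A_t|),\quad X=\sum_{t\le T}\sum_B\sigma_B|A_t\cap B|. \tag{7}
$$

**Hidden candidates.** Let $\mathcal G^n_t$ consist of $\mathcal H_t$ and the values $\sigma_B$ for all candidates of shapes other than $n$. For $B$ of shape $n$ put
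$$
w_t(B)=P(\sigma_B=1\mid\mathcal G^n_t)/\pi .
$$
The Poisson likelihood factorises over the tiles of shape $n$, so the $\sigma_B$ of that shape are independent given $\mathcal G^n_t$.

Let $H=\max\{H_0,\lfloor N^{1/k}\rfloor\}$ and $R=H^2$, where $k=k(d)$ is fixed in the proof of Lemma 5. Work in coordinates in which the tiles of shape $n$ are unit cubes, and group them into cubical *blocks* of side $R$. For any two tile centres of a block, the tiles of that block whose centres are within $\sqrt d$ of the joining segment form a *row*.

A block has at most $R^{2d}$ rows, each of at most $c_0R$ tiles, where $c_0=c_0(d)$. The tiles of a block met by any one line lie in a single row, as is seen by moving the entry and exit points of the line to the nearest centres. A row is *overloaded* in round $t$ if its candidates satisfy
$$
\sum_B\min\{w_t(B),H\}>(2c_0+1)R .
$$

Let $\tau_B$ be the first round in which $w_t(B)>H$ or some row in the block of $B$ is overloaded, with $\tau_B=T+1$ if there is none. Before this round we call $B$ *hidden*. The next two lemmas show that no action can concentrate on the hidden planted candidates, and that they stay hidden unless they are sensed for long enough.

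**Lemma 5.** *There is a constant $c_1=c_1(d,H_0)$ such that, for every round $t$ and every action $A$,*
$$
\pi\sum_{B:\,\tau_B>t}w_t(B)\,|A\cap B|\le c_1\beta(\beta+|A|).
$$

**Lemma 6.** *Let $\zeta(H)=2H^{4d}2^{-H}+2/\log H$. For every candidate $B$,*
$$
P(\sigma_B=1,\ \tau_B\le T)\le\pi\zeta(H)+\frac{2\Psi^2\delta^2}{C\log H}\,\mathbb E\Big[\sigma_B\sum_{t<\tau_B}|A_t\cap B|\Big].
$$

Let $X'$ be the part of $X$ with $t<\tau_B$. Given $\mathcal G^n_t$, the action $A_t$ is independent of $\sigma_B$ for $B$ of shape $n$. We may thus replace $\sigma_B$ by $\pi w_t(B)$ in each term of $\mathbb EX'$, and Lemma 5 gives $\mathbb EX'\le c_1\beta\,\mathbb EW$.

Moreover $X\le X'+vT\sum_B\sigma_B\mathbb I\{\tau_B\le T\}$ and $W\ge\beta T$. By Lemma 6,
$$
\mathbb EX\le\Big(\frac{\zeta(H)}4+c_1\beta+\frac{2c_1\Psi^2\delta^2\beta^2T}{CU\log H}\Big)\mathbb EW .
$$
We make each term in the bracket at most $1/(48\Psi)$. For the first, take $H_0$ large. For the second, take $\varepsilon$ small. For the third, take the largest $\delta\le\delta_0$ that achieves this.

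Then (7) gives $BReg(T)\ge\delta\beta T/16$, which is at least a constant times $\min\{aT,\sqrt{UT\log H}\}$. Finally, $\log(1+N)\lesssim\log H$. ∎

## 5. Examples

### 5.1 Three rates

**Corollary 1.** *Let $T$ exceed a constant depending on $d$, and let $1\le U\le\sqrt T$. Up to factors depending only on $d$, $C$ and $\lambda_{\max}$, the minimax regret and the worst-prior Bayesian regret of TS are as follows.*

| Footprints | Regret |
|---|---|
| intervals, balls, or cubes of any orientation | $\sqrt{UT}$ |
| axis-parallel boxes, $d\ge2$ | $\sqrt{UT\log\log T}$ |
| boxes of any orientation, ellipsoids, or simplices, $d\ge2$ | $\sqrt{UT\log T}$ |

*Proof.* In the first row all distortions equal $1$, so $N(a)=1$ for small $a$.

In the second row, the boxes with sides $(4^{-j},1,\dots,1)$ show that $N(a)\ge\log_4(1/a)$. Conversely, a box of volume greater than $a$ has all its sides in $(a,1]$. Two boxes whose sides agree to within a factor $\sqrt2$ have distortion at most $2$. Hence $N(a)\le(1+2\log_2(1/a))^d$.

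In the third row, take the matrices $(2d)^{-1}O_\alpha\,\mathrm{diag}(1,s,1,\dots,1)$, where $O_\alpha$ rotates the first two coordinates through the angle $\alpha$. The footprints fit in the cube and have volume $\asymp s$. Two of them have distortion at least $|\sin(\alpha-\alpha')|/s$. Letting $\alpha$ run over the multiples of $4s$ in $[0,1]$ gives $1/a\lesssim N(a)$ for small $a$. By Section 3.2, $N(a)\lesssim a^{-d^2}$.

In each case apply Theorem 1 with $a=1/T$ and Theorem 2 with $a=T^{-1/8}$. ∎

Smoothness does not improve these rates. Fix $U$ and an integer $\ell$, and use $a=T^{-\gamma}$ in Theorem 2 with $0<\gamma\le1/8$. The lower bounds keep their order. In (6), both $\|M_n^{-1}\|$ and the number of bumps overlapping at a point are polynomially bounded in $1/a$, while $\delta=O(a^{-1}\sqrt{\log T/T})$. For $\gamma$ small enough, all derivatives of $\lambda$ of orders $1$ to $\ell$ therefore tend to zero uniformly.

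### 5.2 When is root-$T$ regret possible?

**Corollary 2.** *For fixed $U$, we have $MReg(T)=O(\sqrt T)$ if and only if the eccentricity $\rho(B,K)$ is bounded over the footprint family.*

*Proof.* If it is bounded then so is $N$, by (1), and Theorem 1 applies with $a\to0$.

Otherwise, since $\rho$ is submultiplicative, there are arbitrarily many footprints with pairwise distortions exceeding $2$. They can be shrunk into the cube, so $N(a)\to\infty$ as $a\to0$. Theorem 2 gives $\liminf_T MReg(T)/\sqrt T\ge c\sqrt{\log(1+N(a))}$ for every $a$. ∎

## 6. Conclusion

We have determined the minimax regret of Poisson sensor placement, in any dimension, for every translation- and scale-invariant family of affine images of a convex body. Freedom of position and size leaves the rate at $\sqrt T$, while freedom of shape costs the square root of the logarithm of the shape count. Thompson sampling meets this bound in Bayesian regret for every prior, without tuning.

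The results are statistical. They assume exact posterior sampling and optimisation, and the minimax policy is obtained by duality. We have not determined the best dependence on $d$ or $\lambda_{\max}$. For an irregular family with $U$ growing, a gap can also remain, since the two bounds evaluate $N$ at volumes differing by a factor $U$. Footprints with infinitely many degrees of freedom would be a natural next case.

## A. Upper bound proofs

### Proof of Lemma 1

By maximality, a large footprint $B$ has distortion at most $2$ from the $n$th member of the collection, for some $n$. In coordinates where $M_n$ is the identity, this gives $x+s\mathbb B\subseteq B\subseteq x+2ds\mathbb B$ for some $s>0$. A dyadic cube $Q\ni x$ with diameter in $(s/4,s/2]$ then satisfies $2Q\subseteq B\subseteq DQ$. Assign $B$ to the first cell with this property in a fixed enumeration.

Now fix a cell, and change coordinates so that $Q=[-\frac12,\frac12]^d$. Its footprints contain $\mathbb B$, and the $b-1$ entries of their pairs $(x,M)$ are bounded in terms of $d$. Partition the pairs by a grid of mesh $c\eta_h$, with $c=c(d)$ small. These grids are nested. The number of nonempty classes is $\lesssim\eta_h^{-(b-1)}$, and so at most $\eta_h^{-b}$ when $\eta_*$ is small.

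If $B$ and $B'$ lie in the same class, then
$$
B\subseteq B'+\eta_h\mathbb B\subseteq(1+\eta_h)B'
$$
by convexity. Intersecting over $B'$ completes the proof. ∎

### Proof of Lemma 2

Fix $n$, and call $Q$ marked if the cell $(n,Q)$ has the stated property. Since $2Q\subseteq B_z\subseteq DQ$, a marked $Q$ has $m(2Q)\le4\mu$ and $m(DQ)>\mu$.

Consider the marked cubes $Q'$ lying $j\ge\log_2D$ generations below a marked $Q$. The sets $DQ'$ lie in $2Q$ and overlap at most $(D+2)^d$ times, so there are at most $4(D+2)^d$ of them. Their total volume is thus $\lesssim2^{-jd}|Q|$. Each earlier generation has total volume at most $|Q|$.

The marked cubes inside $Q$ therefore have total volume $\lesssim|Q|$. The maximal marked cubes have disjoint interiors and lie in $[0,1]^d$. Summing over them, and then over $n$, gives the result. ∎

### Proof of Lemma 3

We drop the indices $t$ and $h$ where possible. The *mass* of a set of nodes of level $h$ is the sum of their $q(z)$. By (4), it suffices to show that for $i\ge0$ the nodes of type greater than $i$ have mass $\lesssim U2^{-3i/2}$. Put $\mu=4^i\kappa$.

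**Nodes of type greater than $i$ with $m(S_z)\le\mu$.** These fail the second condition of (5) at $i$. Group them by the integer $j$ with $4^{j-1}\kappa<m(B_z)\le4^j\kappa$. By Lemmas 1 and 2, each group has
$$
\sum|S_z|\lesssim N\eta_h^{-b}=\theta^2e^L,
$$
and so has mass $\lesssim\theta^216^{-i}/\kappa$.

If $j\le0$, the first condition of (5) holds at $j$. The second must then fail at $j$, and the mass is also $\lesssim\theta^216^{-|j|}/\kappa$. If $j>0$, the mass is also at most $4^{1-j}/\kappa$, by (4). In both cases the geometric mean of the two bounds is $\lesssim\theta\,4^{-i}2^{-|j|}/\kappa$. The sum over $j$ is $\lesssim U4^{-i}$.

**Nodes with $m(S_z)>\mu$.** By (4) these have mass at most $1/\mu$, which suffices when $h\le1$. Suppose $h\ge2$ and write $\eta=\eta_{h-2}$.

Let $q_Q$ be the probability that $A^*$ has a footprint in a given cell $(n,Q)$. Call a node $y$ of level $h-2$ in that cell *heavy* if $q(y)\ge\eta^{b+1}q_Q$. The nodes whose grandparent is not heavy have mass at most $\eta\sum q_Q\le\eta U$. The nodes with $m(B_z)>\mu/\eta$ have mass at most $\eta/\mu$, by (4).

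To treat the rest, fix a cell with $q_Q>0$, and let $G$ be the union of the sets $B_y$ over its heavy nodes. Then $p\ge\eta^{b+1}q_Q$ on $G$, and $G$ is star-shaped about the centre of $Q$. If $z$ has a heavy grandparent, Lemma 1 gives
$$
S_z\subseteq(1+\eta)G,\qquad|S_z|\lesssim\eta_{h-1}|Q|=\eta^{b+2}|Q|.
$$
Summing over these $z$ in the cell, and using (4) outside $G$,
$$
\sum_zq(z)\,m(S_z)\le|(1+\eta)G\setminus G|+\sum_z\frac{q(z)\,|S_z|}{\eta^{b+1}q_Q}\lesssim\eta|Q|.
$$

The remaining nodes have $\mu<m(B_z)\le\mu/\eta$. By Lemma 2 their cells have total volume $\lesssim N\log(1/\eta)$. Their mass is therefore $\lesssim\eta N\log(1/\eta)/\mu\lesssim\sqrt\eta/\mu$, because $\eta\le N^{-4}$.

Altogether the nodes with $m(S_z)>\mu$ have mass
$$
\lesssim\min\{\eta U,1/\mu\}+\sqrt\eta/\mu\le(\eta U)^{1/4}\mu^{-3/4}+\sqrt\eta/\mu\le2U2^{-3i/2},
$$
where the last step uses $\mu=4^i\eta^{1/3}/U$. ∎

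### Proof of Lemma 4

We drop the indices $z$ and $h$. A round of type $j$ fails (5) at $j-1$. Either failure gives $q_t\le4^{1-j}|S|/\kappa$, since $q_tm_t(S)\le|S|$ and $16^{-|j-1|}\le4^{1-j}$. Consequently
$$
q_t\le4^{1-i}|S|/\kappa\qquad\text{for all }i\le i_t. \tag{8}
$$

Let $\tau_i$ be the first round of type $i$. The process $q_t$ is a nonnegative martingale with mean $P(E)$. The second condition of (5) and the maximal inequality give
$$
P(\tau_i\le T)\le P(E)\,\kappa e^L16^{|i|}/|S|. \tag{9}
$$

**Estimators.** Let $Y_t$ be the sum of $1/p_t(x)$ over the events $x$ of round $t$ in $S\cap A_t$. Given $\lambda$ and $\mathcal H_t$, it has mean $\psi$ and second moment
$$
\int_S\frac{\lambda}{p_t}+\mathbb E\Big[\Big(\int_{S\cap A_t}\frac{\lambda}{p_t}\Big)^2\,\Big|\,\lambda,\mathcal H_t\Big]\le(\lambda_{\max}+\lambda_{\max}^2|S|)\,m_t(S),
$$
by Cauchy–Schwarz. In a round of type $i$ this is at most $v_i=V4^i\kappa$.

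For $i\in\mathbb Z$ and a power of two $n\le T$, set
$$
\ell_{i,n}=L+6|i|+\log(T/n),\qquad\gamma=\sqrt{\frac{\ell_{i,n}}{nv_i}},\qquad u_{i,n}=2\sqrt{\frac{v_i\ell_{i,n}}n}.
$$
Define $\hat\psi_{i,n}=(n\gamma)^{-1}\sum_s\log(1+\gamma Y_s)$, summing over the first $n$ rounds of type $i$. Let $\Delta_{i,n}=(|\hat\psi_{i,n}-\psi|-u_{i,n})_+$ if these rounds occur by time $T$, and $\Delta_{i,n}=0$ otherwise.

In such a round, $1+\gamma Y_s$ has conditional mean at most $e^{\gamma\psi}$. Its reciprocal has conditional mean at most $e^{-\gamma\psi+\gamma^2v_i}$, because $(1+y)^{-1}\le1-y+y^2$ for $y\ge0$.

Condition on $\lambda$ and $\mathcal H_{\tau_i}$. The two product supermartingales show that $\exp(n\gamma|\hat\psi_{i,n}-\psi|)$, restricted to the event that the estimator is completed, has mean at most $2e^{\ell_{i,n}}$. Using $y_+\le e^{n\gamma y}/(n\gamma)$ and $n\gamma u_{i,n}=2\ell_{i,n}$, we obtain
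$$
\mathbb E[\Delta_{i,n}\mid\lambda]\le2\sqrt{v_i/n}\;e^{-\ell_{i,n}}P(\tau_i\le T\mid\lambda).
$$

Put $Z=\sum_{i,n}(\mathbb I_E+4^{1-i}|S|/\kappa)\Delta_{i,n}$. The event $E$ is determined by $\lambda$, so (9) yields
$$
\mathbb EZ\le10\,P(E)\sqrt{V\kappa}\sum_i128^{|i|}e^{-6|i|}\sum_n\frac{\sqrt n}T\lesssim P(E)\sqrt{V\kappa/T}. \tag{10}
$$

**Choice of estimator.** Suppose that round $t$ has type $j$, and let $n_t=1+\#\{s<t:i_s\le j\}$.

If $n_t\ge2$, some type $i\le j$ has occurred at least $(n_t-1)2^{i-j-1}$ times before $t$, since $\sum_{i\le j}2^{i-j-1}=1$. An estimator $\hat\psi_{i,n}$ with $n\ge n_t2^{i-j-3}$ is then available. Call it $\hat\psi_t$, and call its width $u_t$. Since $\ell_{i,n}\lesssim L+|j|+(j-i)+\log(T/n_t)$ and $v_i/n\le8\cdot2^{i-j}v_j/n_t$,
$$
u_t\lesssim\sqrt{V\kappa L}\;2^j\sqrt{1+|j|}\;f(n_t). \tag{11}
$$
If $n_t=1$, take $\hat\psi_t=0$ and $u_t=\sqrt{v_j}\ge\psi$, so that (11) again holds.

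Both $\hat\psi_t$ and $u_t$ are determined by $\mathcal H_t$. By (8),
$$
\mathrm{Cov}_t(\mathbb I_E,\psi)=\mathbb E_t[(\mathbb I_E-q_t)(\psi-\hat\psi_t)]\le2q_tu_t+\mathbb E_tZ=\mathbb E_t[2\,\mathbb I_Eu_t+Z]. \tag{12}
$$

**Summation.** We claim that on $E$, for every $j$,
$$
\sum_{t:\,i_t=j}f(n_t)\le8\sum_{t:\,i_t\ge j}f(t). \tag{13}
$$
Rounds of type $j$ with $n_t>t/2$ have $f(n_t)\le2f(t)$. If there are other rounds of type $j$, let $t^*$ be the last of them. They have distinct values of $n_t$, so they contribute at most $\sum_{n\le t^*}f(n)\le4t^*f(t^*)$. At least $t^*/2$ rounds $s<t^*$ have type greater than $j$, and each has $f(s)\ge f(t^*)$. This proves (13).

Now sum (12) over $t$ and apply (10), (11) and (13). The lemma follows because $P(E,\,i_t\ge j)=\mathbb E[q_t\mathbb I\{i_t\ge j\}]$. ∎

## B. Lower bound proofs

### Proof of Lemma 5

Let $g_n=\sum w_t(B)\mathbb I_B$, summing over the hidden candidates of shape $n$. Then $g_n\le H$ almost everywhere. We show that every footprint $G$ with $|G|\ge v$, whether or not it lies in the cube, satisfies
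$$
\sum_n\int_Gg_n\lesssim H_0N|G|. \tag{14}
$$
This is immediate if $H=H_0$, so assume $H^k\le N$.

Fix $n$ and use the coordinates in which its tiles are unit cubes. A block containing a hidden candidate has no overloaded row. The integral of $g_n$ along a line within any one block is therefore $\lesssim R$. Hence its integral along any segment of length $\ell\ge R$ is $\lesssim\ell$.

Suppose that $G$ has diameter $\ell\ge R$ in these coordinates. Let $G'$ be its orthogonal projection along a diameter. Chord length is a concave function on $G'$ with maximum $\ell$, so $\ell\,\mathrm{vol}_{d-1}(G')\le d|G|$. Integrating over the chords gives $\int_Gg_n\lesssim|G|$, and this inequality is unchanged by a linear change of coordinates.

Suppose instead that the diameter is less than $R$. The matrix of $G$ in these coordinates has norm at most $R$, and determinant at least $(2d)^{-d}$ in absolute value. Thus $\rho(G,M_nK)\le(2dR)^d$. By (1), this occurs for at most
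$$
\big(9(2dH^2)^d\big)^{d^2}\le H^{k-1}
$$
values of $n$, where $k=k(d)$ is chosen so that the inequality holds for all $H\ge2$. These shapes contribute at most $H^k|G|\le N|G|$, and (14) follows.

A footprint of volume less than $v$ is contained in one of volume $v$. Summing (14) over the footprints of $A$ therefore gives $\sum_n\int_Ag_n\lesssim H_0N(\beta+|A|)$. Multiplying by $\pi\lesssim\beta/N$ completes the proof. ∎

### Proof of Lemma 6

Let $B$ have shape $n$. We treat the two causes of $\tau_B\le T$ separately.

**An overloaded row.** Fix a row in the block of $B$. Let $\Pi_t=\prod(1+w_t(B')/H)$, the product being over the candidates $B'\ne B$ in that row. By conditional independence,
$$
\pi w_t(B)\,\Pi_t=\mathbb E\Big[\sigma_B\prod_{B'}\Big(1+\frac{\sigma_{B'}}{\pi H}\Big)\,\Big|\,\mathcal G^n_t\Big].
$$
This is a martingale with mean at most $\pi e^{c_0H}$.

When the row is overloaded, $\Pi_t\ge2^{(2c_0+1)H-1}$, since $1+y\ge2^{\min\{y,1\}}$ for $y\ge0$. Stop at the first such round. It follows that the probability that $\sigma_B=1$ and the row is overloaded by time $T$ is at most $\pi2^{1-H}$. There are at most $H^{4d}$ rows in the block.

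**A large value of $w_t(B)$.** Let $\Lambda_t$ be the likelihood ratio of the data before round $t$ for $\sigma_B=1$ against $\sigma_B=0$, the other shapes being given. Then
$$
w_t(B)=\frac{\Lambda_t}{1-\pi+\pi\Lambda_t}\le2\Lambda_t.
$$

The two rates $\lambda^{(1)}$ and $\lambda^{(0)}$ agree outside $B$, differ by at most $\Psi\delta$ on $B$, and are at least $C/2$. When $\sigma_B=1$, the conditional mean increment of $\log\Lambda_t$ is a Kullback–Leibler divergence between Poisson processes. It is at most
$$
\int_{A_t\cap B}\frac{(\lambda^{(1)}-\lambda^{(0)})^2}{\lambda^{(0)}}\le\frac{2\Psi^2\delta^2}C\,|A_t\cap B|.
$$
Write $w=w_{\tau_B}(B)$. Optional stopping gives
$$
\mathbb E[\sigma_B\log w]\le\pi\log2+\frac{2\Psi^2\delta^2}C\,\mathbb E\Big[\sigma_B\sum_{t<\tau_B}|A_t\cap B|\Big].
$$
The negative part satisfies $\mathbb E[\sigma_B(\log w)_-]=\pi\,\mathbb E[w(\log w)_-]\le\pi/e$. Markov's inequality for $\sigma_B(\log w)_+$ now bounds $P(\sigma_B=1,\,w>H)$. Adding the two cases gives the lemma, as $\log2+1/e<2$. ∎

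## C. From Bayesian to minimax regret

Convex subsets of the cube are totally bounded in symmetric difference. We can therefore choose a finite set $\mathcal A'$ of actions which approximates every action to within volume $\epsilon$. Its members cut the cube into finitely many atoms.

Consider the following zero-sum game. One player picks a deterministic policy with actions in $\mathcal A'$ which uses only the event counts in the sensed atoms. The other picks a rate which is constant on each atom. The payoff is the regret relative to the best action in $\mathcal A'$.

The first strategy space is a countable product of finite sets and the second is a finite-dimensional cube, so both are compact and metrisable. The payoff is jointly continuous, because it is bounded and the counts are uniformly tight. Any zero-sum game with these properties has a saddle point in mixed strategies (Glicksberg, 1952).

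Under any prior in this game the counts are sufficient statistics. Algorithm 1, with $A^*$ the best action in $\mathcal A'$, is then a mixture of the permitted policies. Section 4.1 applies to it, so the value of the game is at most the bound of Theorem 1.

Replacing an arbitrary rate by its averages over the atoms changes neither the rewards on $\mathcal A'$ nor the law of the counts. The saddle point policy thus satisfies that bound, plus $\lambda_{\max}\epsilon T$, for every rate. Letting $\epsilon\to0$ completes the proof of Theorem 1. ∎
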